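# Robust Delegation without Lotteries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal with no prior can lower her worst-case regret by randomizing the rule she gives to a biased agent. We determine how much randomization can be worth when both parties have squared Euclidean losses and ties are broken in the principal's favor. For any number of decisions and any compact set of possible pairs of ideal actions, minimax regret under deterministic delegation is at most four times that under stochastic incentive-compatible mechanisms. The factor four is best possible in every dimension from two on. With one decision, an interval of states, and an upward-biased agent whose ideal action is a known, continuous, nondecreasing function of the state, the best factor is 9/4. The general bound follows from an exact derandomization theorem.

## 1. Introduction

An organization that relies on a better-informed manager usually tells him which decisions he may take. It seldom draws that list by lottery, and it seldom answers his proposals with deliberate gambles. Lotteries are hard to audit, and both sides may want to undo a bad draw.

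Yet lotteries are what theory recommends to a principal who has no prior. He et al. (2026) study one decision and an agent with a constant upward bias. They show that random delegation strictly lowers worst-case regret and does as well as any stochastic mechanism. Their analysis raises a question: **how much can a principal without a prior lose by refusing to randomize?** A headquarters may delegate many decisions at once, without knowing the size or even the direction of its manager's bias. In such problems the optimal mechanism is generally unknown, so the loss cannot be read from a formula.

We answer the question for squared Euclidean losses, with ties broken in the principal's favor. The principal knows only that her ideal action and the agent's form a pair in some compact set. Giving up all randomization multiplies her minimax regret by at most four, whatever that set and whatever the number of decisions.

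No smaller constant works. With two decisions, stochastic mechanisms can gain a factor arbitrarily close to four. With sufficiently many decisions, so can lotteries over delegation sets. For one decision, an interval of states, and a known, continuous, nondecreasing, upward-biased ideal action, we compute the value of deterministic delegation and show that the sharp factor is 9/4.

The obvious way to remove randomness is to replace each lottery by its mean. This can fail badly, because the risk in a lottery may be all that keeps distant types from choosing it. We instead offer the mean of every *mixture* of the mechanism's lotteries whose variance is at most the largest variance the mechanism uses. Every type then has a best response close to the mean he was originally assigned.

Two further results explain why an approximation guarantee is the right general statement. First, random delegation can be strictly worse than the optimal mechanism when the bias changes sign, even with one decision and a linear bias. Second, a principal who minimizes expected loss under a prior has no constant-factor guarantee at all.

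**Related Literature.** The delegation problem goes back to Holmström (1984) and Melumad and Shibano (1991). Under a known prior, Kováč and Mylovanov (2009), Goltsman et al. (2009), and Amador and Bagwell (2013) give conditions under which lotteries or money burning are unnecessary. The first two papers reduce lotteries to means and variances, as we do. Kartik, Kleiner, and Van Weelden (2021) replace lotteries by their means and note that this can destroy incentive compatibility. Kleiner (2026) treats several decisions. He observes that risk in a decision on which the parties agree can provide incentives in the others, and we use this idea for Theorem 1(iii).

The closest papers are He et al. (2026) and McGovern, Napp, and Zheng (2026). The former solves deterministic delegation for a constant bias and proves that random delegation is optimal for smooth, nonnegative, monotone biases. The latter finds the optimal stochastic mechanism for monotone biases, including those that change sign, and for a class of separable problems with several decisions. Jia (2026) shows that a random cap beats every deterministic cap when the mean state is known. Alonso, Gan, and Hu (2026) study deterministic delegation sets when the agent's preferences are uncertain. We know of no earlier bound on the prior-free value of randomization that holds uniformly over conflicts of interest.

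Geometrically, a menu of lotteries partitions ideal actions into a power diagram, while a delegation set produces a Voronoi diagram. Our construction uses the standard lifting of weighted points (Aurenhammer, 1987) and convex combinations of them, as in Edelsbrunner (1999).

**Organization.** Section 2 gives the model, and Section 3 shows that random delegation can be suboptimal. Section 4 contains the main results. Section 5 considers unequal stakes and a known prior, and Section 6 lists what remains open. All proofs are in the Appendix.

## 2. Model

**Environment.** An action is a vector $a\in\mathbb R^n$. The agent privately knows his type $s=(\theta,t)$, where the state $\theta$ is the principal's ideal action and $t$ is his own. His loss is $|a-t|^2$, and her regret is $|a-\theta|^2$. An *environment* is a nonempty compact set $S\subset\mathbb R^n\times\mathbb R^n$ of possible types. If $S$ is the graph of a function of $\theta$, the principal knows the agent's preferences.

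A lottery $Q$ with mean $\mu$ and finite variance $\tau=\mathbb E_Q|a-\mu|^2$ generates the loss
$$L(Q,x)=\mathbb E_Q|a-x|^2=|\mu-x|^2+\tau$$
at the ideal action $x$. We therefore identify $Q$ with $(\mu,\tau)$. Minkowski's inequality gives
$$|x-x'|\le\sqrt{L(Q,x)}+\sqrt{L(Q,x')},\qquad \sqrt{L(Q,x)}\le\sqrt{L(Q,x')}+|x-x'|.\tag{1}$$

**Delegation.** A *delegation set* is a nonempty compact $D\subset\mathbb R^n$. The agent picks a *best response*, which is a point of $D$ nearest to $t$. A *random delegation rule* draws $D$ before he chooses. A *mechanism* assigns a lottery $M_s=(\mu(s),\tau(s))$ to each type. It is *incentive compatible* if $L(M_s,t)\le L(M_{s'},t)$ for all $s=(\theta,t)$ and $s'$ in $S$.

As in He et al. (2026), ties are broken in the principal's favor. Remaining ties are broken lexicographically, which makes choices measurable. Choice from a compact menu of mean–variance pairs defines an incentive-compatible mechanism, and so does any random delegation rule with finite regret.

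**Robust Design.** The principal evaluates a rule by the supremum over $S$ of her expected regret. Let $V_{\rm det}$, $V_{\rm rand}$, and $V^*$ be the infima of this criterion over delegation sets, random delegation rules, and incentive-compatible mechanisms. Then
$$V^*\le V_{\rm rand}\le V_{\rm det}.$$

## 3. Random Delegation and Its Limitation

In the environments of He et al. (2026), the first inequality is an equality. Their restriction on the sign of the bias cannot simply be dropped.

**Proposition 1.** *Let $n=1$, $\theta\in[-1,1]$, and $t=\theta/4$. Then $V^*=9/49<V_{\rm rand}$.*

The value $V^*$ is a special case of McGovern, Napp, and Zheng (2026, Theorem 2). The new part is the strict inequality.

This agent responds too little to the state. An optimal mechanism gives the extreme types the sure actions $\pm4/7$ and attaches risk to moderate actions. A delegation set can push the extreme types that far only by removing the moderate actions. The central type then has nothing suitable to choose.

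## 4. The Value of Randomization

Delegation can thus entail a loss even when the set is random. Our main result bounds the loss from using a fixed set.

**Theorem 1.**

1. *In every environment, $V_{\rm det}\le4V^*$.*
2. *For every $n\ge2$ and $c<4$, some environment has $V_{\rm det}>cV^*$.*
3. *For every $c<4$ and all sufficiently large $n$, some environment has $V_{\rm det}>cV_{\rm rand}$.*

We refer to these parts as (i)–(iii). In the environments constructed for (ii) and (iii), the state space is a box and the agent's ideal action is a known Lipschitz function of the state. The parties agree on all decisions but the last. On the last one the agent is biased upward, and his ideal is nondecreasing in the corresponding coordinate of the state.

### 4.1. Derandomizing a Mechanism

**Example.** Let $n=1$ and $0<\delta<1/2$. The three types are $(0,0)$ and $\pm(2+\delta,1)$. Give the outer types the sure actions $\pm(2+\delta)$. Give the middle type mean $0$ and variance $2\delta+\delta^2$. This mechanism is incentive compatible, and its worst-case regret vanishes with $\delta$.

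If the principal offers only the three means, every type chooses $0$, and worst-case regret exceeds $4$. Adding the actions $\pm2$ repairs the rule, because they compensate the outer types for the risk removed from the middle option.

In general, compensating one type may tempt another, who must be compensated in turn. The following set makes all these adjustments at once. Given a mechanism $M$, let $\bar\tau=\sup_s\tau(s)$. Let $\mathcal K\subset\mathbb R^{n+1}$ be the closed convex hull of the moment pairs $\big(\mu(s),\,|\mu(s)|^2+\tau(s)\big)$. Define
$$D_M=\{a:\ (a,q)\in\mathcal K\text{ and }q-|a|^2\le\bar\tau\text{ for some }q\}.\tag{2}$$

**Theorem 2 (Derandomization).** *Let $M$ be incentive compatible with $\bar\tau<\infty$. Then $D_M$ is a delegation set containing every $\mu(s)$, and each type $s$ has a best response $a(s)\in D_M$ with*
$$L\big(M_s,a(s)\big)=|a(s)-\mu(s)|^2+\tau(s)\le\bar\tau.\tag{3}$$

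The bound is exact for every such mechanism. Any assignment of sure actions, incentive compatible or not, has $\sup_sL(M_s,a(s))\ge\bar\tau$. In this worst-case sense, incentive constraints add nothing to the cost of approximating $M$ by a deterministic rule.

To see why (3) holds, suppose that the agent likes a distant point of $D_M$. That point is the mean of some mixture. Blending his own lottery into the mixture makes it weakly better for him, by incentive compatibility. With the right weight, the blend is also weakly riskier, while its variance stays at most $\bar\tau$. A lottery that is both better and riskier has a better mean. This mean is available and lies closer to $\mu(s)$.

Theorem 1(i) follows because variance is part of regret. If $M$ guarantees regret $V$, then $\bar\tau\le V$. Both $a(s)$ and $\theta$ are therefore within root-mean-square distance $\sqrt V$ of the lottery $M_s$.

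Since $\mu(s)\in D_M$, every type of agent weakly prefers $D_M$ to $M$. Since $D_M$ lies in the closed convex hull of the means, Theorem 1(i) also holds when actions are confined to a closed convex set. Money burning that costs both parties equally is covered as well, because it can be added to $\tau$.

### 4.2. Sharpness

Consider two decisions, $x$ and $z$, and let the parties agree on $x$. In the highest states the agent's bias is so large that he would accept a very different $x$ for a slightly higher $z$. A delegation set that keeps $x$ responsive must then offer almost the same ceiling on $z$ across all values of $x$.

For each $x$ there is also a moderate type. The principal wants $z=\varepsilon x-1$, and this type wants $z=\varepsilon x+1$, where $\varepsilon$ is small and the range of $x$ is long. Any acceptable ceiling is the ideal action of some moderate type. He takes it, and the error is about $2$.

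A mechanism avoids this outcome by attaching unit variance to the ceiling and offering the compromise $z=\varepsilon x$ without risk. The extreme types take the ceiling and the moderate types take the compromise. Regret is at most about $1$ in every state.

With many further decisions on which the parties agree, random delegation can imitate this mechanism. An agent who takes the ceiling must choose those decisions from a randomly shifted grid. By the law of large numbers, the rounding loss is nearly constant, so it does the work of variance. Appendix C gives the construction.

### 4.3. One Decision and an Upward Bias

Now let $\theta\in[0,1]$ and $t=y(\theta)$, where $y$ is continuous and nondecreasing and $y(\theta)\ge\theta$. The bias $y(\theta)-\theta$ need not be monotone.

Call $[p,q]\subseteq[0,1]$ a *conflict interval* if
$$2y(\theta)-\theta\ge q\quad\text{for all }\theta\in[p,q].$$
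Throughout such an interval, the agent weakly prefers its upper endpoint to the principal's ideal action. Single points qualify. Let $\Lambda$ be the supremum of the lengths of conflict intervals.

**Theorem 3.** *Under these assumptions,*
$$V_{\rm det}=\frac{\Lambda^2}{4}\qquad\text{and}\qquad V^*\ge\frac{\Lambda^2}{9}.$$
*Hence $V_{\rm det}\le\frac94V^*$. Equality holds for $y(\theta)=(1+\theta)/2$, where $V_{\rm det}=1/4$ and $V_{\rm rand}=V^*=1/9$.*

A constant bias $b$ gives $\Lambda=\min\{2b,1\}$, which recovers the value in Proposition 1 of He et al. (2026). In general, the single number $\Lambda$ determines the deterministic value, and it determines the other two values up to a factor of $9/4$.

## 5. Extensions

### 5.1. Unequal Stakes

Errors may matter more in some circumstances than in others. Let each type also carry a weight $\omega\in[1,\Omega]$, so that regret is $\omega|a-\theta|^2$. The set of types remains compact.

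**Proposition 2.** *With weights in $[1,\Omega]$, we have $V_{\rm det}\le(1+\sqrt\Omega)^2V^*$. The constant is best possible for every $\Omega\ge1$ and $n\ge2$.*

A mechanism can put its risk in low-stakes states and use it to discipline the agent in high-stakes states. Randomization can therefore be worth more when stakes are less equal.

### 5.2. A Known Prior

A prior can make some states arbitrarily unimportant, and the guarantee then disappears.

**Proposition 3.** *In the example of Section 4.1, give the middle type probability $\delta^2$ and split the rest equally. Every deterministic or random delegation rule has expected regret at least $1/(8\delta)$ times that of the mechanism described there.*

## 6. Conclusion

With squared Euclidean losses and no prior, a principal who forgoes randomization at most doubles her worst-case root-mean-square error. The bound is sharp with two or more decisions. In the upward-biased one-dimensional model of Section 4.3, the corresponding sharp factor is $3/2$.

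We have not determined three related constants, each of which is at most four by Theorem 1:

- the worst ratio $V_{\rm rand}/V^*$;
- the worst ratio $V_{\rm det}/V^*$ over all environments on the line;
- the worst ratio $V_{\rm det}/V_{\rm rand}$ in a fixed dimension.

## Appendix A. Preliminaries

The first lemma adapts the argument for Proposition 6 of He et al. (2026).

**Lemma 1 (Smaller bias).** *Fix a compact menu, and let $Q'$ be a best response for the ideal action $t'$. If $t$ lies on the segment from $\theta$ to $t'$, then the choice $Q$ of type $(\theta,t)$ satisfies $L(Q,\theta)\le L(Q',\theta)$.*

*Proof.* Write $t=(1-\gamma)\theta+\gamma t'$. If $\gamma=1$, the claim is the tie-breaking rule. Otherwise, note that $L(\cdot,t)$ differs by a constant from $(1-\gamma)L(\cdot,\theta)+\gamma L(\cdot,t')$. The claim follows from $L(Q,t)\le L(Q',t)$ and $L(Q,t')\ge L(Q',t')$. ∎

The next lemma is the linear case of the saddle-point calculations in He et al. (2026) and McGovern, Napp, and Zheng (2026). We include a short proof.

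**Lemma 2.** *Let $n=1$ and $t=k\theta$ with $0<k<1$. Put $\alpha=1/(2-k)$ and $v_k=(1-\alpha)^2$.*

*(a) On $[-1,1]$, the mechanism $\mu=\alpha\theta$, $\tau=v_k(1-\theta^2)$ is incentive compatible and has regret $v_k$ in every state.*

*(b) If an incentive-compatible mechanism has regret at most $V$ on $[0,1]$, then $L(M_1,\alpha)\le V-v_k$.*

*In particular, $V^*=v_k$ on both $[0,1]$ and $[-1,1]$.*

*Proof.* Note that $1-\alpha=\alpha(1-k)$.

(a) Type $\theta$'s loss from reporting $\hat\theta$ is $\alpha k(\hat\theta-\theta)^2$ plus a term independent of $\hat\theta$. Regret is $(1-\alpha)^2\theta^2+\tau=v_k$.

(b) Let $\phi(\theta)=L(M_\theta,k\theta)=\min_{\hat\theta\in[0,1]}L(M_{\hat\theta},k\theta)$. The means are bounded, so $\phi$ is Lipschitz and $\phi'=2k(k\theta-\mu)$ almost everywhere. Regret therefore equals
$$\phi(\theta)+\frac{1-k}{k}\,\theta\phi'(\theta)+(1-k)^2\theta^2$$
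almost everywhere. Integrate against the density $\beta\theta^{\beta-1}$, where $\beta=k/(1-k)$. The first two terms become the derivative of $\theta^\beta\phi(\theta)$, so
$$L(M_1,k)+\alpha k(1-k)^2\le V.$$
Also $L(M_1,1)\le V$. Average these two inequalities with weights $\alpha$ and $1-\alpha$. Since $\alpha k+1-\alpha=\alpha$, we obtain
$$V\ge L(M_1,\alpha)+\alpha(1-\alpha)(1-k)^2+\alpha^2k(1-k)^2=L(M_1,\alpha)+v_k.\qquad∎$$

**Proof of Proposition 1.** For $k=1/4$, Lemma 2 gives $\alpha=4/7$ and $V^*=9/49$. Suppose that a random delegation rule has worst-case regret $9/49+\delta$.

By Lemma 2(b) and Markov's inequality, state $1$ chooses an action above $1/2$ with probability at least $1-196\delta$. The agent's ideal action there is $1/4$, so the realized set then misses $[0,1/2]$. The symmetric statement holds for state $-1$.

The set thus misses $[-1/2,1/2]$ with probability at least $1-392\delta$. Regret at state $0$ gives $9/49+\delta\ge(1-392\delta)/4$, that is, $99\delta\ge13/196$. This bound is uniform over rules, so $V_{\rm rand}>V^*$. ∎

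## Appendix B. Derandomization

**Proof of Theorem 2.** Fix $s_0\in S$. Incentive compatibility gives $|\mu(s)-t|^2\le L(M_{s_0},t)$ for every $s=(\theta,t)$. Since $S$ is compact, the means are bounded. Hence $\mathcal K$ and $D_M$ are compact. By (2), $D_M$ contains every $\mu(s)$.

Fix $s=(\theta,t)$, and write $\mu=\mu(s)$, $\tau=\tau(s)$, and $Z_0=(\mu,|\mu|^2+\tau)$. On $\mathcal K$, define
$$v(a,q)=q-|a|^2,\qquad f(a,q)=q-2a\cdot t+|t|^2=|a-t|^2+v(a,q).$$
The function $f$ is affine. By incentive compatibility, $Z_0$ minimizes it over the moment pairs of $M$, and therefore over $\mathcal K$.

Among the best responses of $s$ in $D_M$, choose $a$ closest to $\mu$. Take $Z_1=(a,q)\in\mathcal K$ with $v(Z_1)\le\bar\tau$. Suppose that (3) fails, so that $|a-\mu|^2>\bar\tau-\tau$. Put
$$\lambda=\frac{\bar\tau-\tau}{|a-\mu|^2}\in[0,1),\qquad Z_\lambda=(1-\lambda)Z_0+\lambda Z_1\in\mathcal K.$$
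The first component of $Z_\lambda$ is $a_\lambda=(1-\lambda)\mu+\lambda a$, and
$$v(Z_\lambda)=(1-\lambda)\tau+\lambda v(Z_1)+\lambda(1-\lambda)|a-\mu|^2=(1-\lambda)\bar\tau+\lambda v(Z_1).$$
Thus $v(Z_1)\le v(Z_\lambda)\le\bar\tau$. The second inequality shows that $a_\lambda\in D_M$. The first, together with $f(Z_\lambda)\le f(Z_1)$, gives
$$|a_\lambda-t|^2=f(Z_\lambda)-v(Z_\lambda)\le f(Z_1)-v(Z_1)=|a-t|^2.$$
So $a_\lambda$ is a best response that is strictly closer to $\mu$ than $a$ is, a contradiction. ∎

**Proof of Theorem 1(i).** Let $M$ be incentive compatible with worst-case regret $V<\infty$. Then $\bar\tau\le V$. By (1) and (3),
$$|a(s)-\theta|\le\sqrt{\bar\tau}+\sqrt{L(M_s,\theta)}\le2\sqrt V.\tag{4}$$
The agent's choice from $D_M$ is at least as good for the principal as $a(s)$. Hence $V_{\rm det}\le4V$, and we take the infimum over $M$. ∎

## Appendix C. Construction of the Extremal Environments

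Write points of $\mathbb R^n$ as $(x,w,z)\in\mathbb R\times\mathbb R^{n-2}\times\mathbb R$, omitting $w$ when $n=2$. Given $C\ge3$ and $\eta\in(0,1)$, set
$$\varepsilon=\frac{\eta}{4C},\qquad \ell=\frac{C+1}{\varepsilon}+C,\qquad H=\frac{4\ell^2}{\eta}.$$
These numbers do not depend on $n$. Define the tilted band
$$B=\{(x,w,z):\ -\ell\le x\le0,\ \ |w|\le C,\ \ 1-\eta<z-\varepsilon x\le1\}.$$

### C.1. The common ceiling

**Lemma 3.** *A delegation set $D$ meets $B$ if it has the following two properties.*

*(a) For each $x\in[-\ell,0]$, the ideal action $(x,0,H)$ has a best response within distance $C$ of $(x,0,0)$.*

*(b) The ideal action $(0,0,H)$ has a best response $a^*$ with $|a^*|\le C$ and last coordinate $g\le1-\eta$.*

*Proof.* Define $x$ by $g-\varepsilon x=1-\eta/2$. Since $-C\le g\le1-\eta$, we have $-\ell+C\le x\le-2C$. Let $a=(x',w',z')$ be the best response given by (a). Then $x'\in[-\ell,0]$ and $|w'|\le C$.

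The ideal action $(x,0,H)$ is weakly closer to $a$ than to $a^*$, and the reverse holds for $(0,0,H)$. Expanding the squares gives
$$2H(g-z')\le|a^*-(x,0,0)|^2\le\ell^2,\qquad 2H(z'-g)\le|a|^2\le\ell^2.$$
Thus $|z'-g|\le\eta/8$. Also $\varepsilon|x'-x|\le\eta/4$. Hence $z'-\varepsilon x'$ is within $3\eta/8$ of $1-\eta/2$, and $a\in B$. ∎

### C.2. The environment

Take $C=3$, so that $\varepsilon=\eta/12$ and $\varepsilon\ell<17/4$. The state $(x,w,z)$ ranges over the box
$$[-\ell,0]\times[-3,3]^{n-2}\times[-6,0].$$
In the $(x,z)$-plane, let
$$\Gamma=\big([-\ell,0]\times\{0\}\big)\cup\big(\{0\}\times[-1,0]\big).$$
Put $N=(H+6)/\varepsilon$. The agent's ideal action is $(x,w,y(x,z))$, where $y=\max\{z,y_1,y_2\}$ and
$$y_1=\varepsilon x+1-N(\varepsilon x-1-z)_+,\qquad y_2=H-N\operatorname{dist}\big((x,z),\Gamma\big).$$
The function $y$ is Lipschitz, nondecreasing in $z$, and at least $z$. It equals $H$ on $\Gamma$. The choice of $N$ ensures that
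$$y_1>z\ \Rightarrow\ |z-\varepsilon x|<1+\varepsilon,\qquad y_2>z\ \Rightarrow\ \operatorname{dist}\big((x,z),\Gamma\big)<\varepsilon.\tag{5}$$

**Lemma 4.** *In this environment, $V_{\rm det}\ge(2-\eta)^2$.*

*Proof.* Suppose that the choice from $D$ is within $2-\eta$ of the state in every state. The states $(x,0,0)$ give property (a) of Lemma 3, and the state $(0,0,-1)$ gives property (b). So $D$ contains a point $(x,w,\zeta)\in B$.

At $z=\varepsilon x-1$ we have $y(x,z)\ge\varepsilon x+1\ge\zeta$. At $z=\varepsilon x-1-\varepsilon$, which exceeds $-6$, (5) gives $y(x,z)=z<\zeta$. By continuity, some state $(x,w,z)$ with $z\le\varepsilon x-1$ has ideal action $(x,w,\zeta)$. The agent chooses that action. The error is $\zeta-z>2-\eta$, a contradiction. ∎

### C.3. Rules that use randomization

In the $(x,z)$-plane, let
$$\Pi=[-\ell,0]\times[-6,0],\qquad P=\{(x,\varepsilon x):-\ell\le x\le0\}.$$
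The menu $\mathcal Q_v$ offers each point of $P$ with variance $0$ and each point of $\Pi$ with variance $v$.

**Lemma 5.** *Let $n=2$ and $v\ge1$. In every state, the choice from $\mathcal Q_v$ has regret at most $(\sqrt v+2\varepsilon)^2$.*

*Proof.* Fix $\theta=(x,z)$.

*Case 1: $y=z$.* The agent minimizes regret, and the option with mean $\theta$ and variance $v$ is available.

*Case 2: $y=y_1>z$.* By Lemma 1, it suffices to examine one best response for the ideal action $t'=(x,\varepsilon x+1)$. The sure action $p=(x,\varepsilon x)$ gives loss $1\le v$, so the projection $p'$ of $t'$ onto $P$ is a best response. The component of $t'-p$ along $P$ has length at most $\varepsilon$, so $|p'-p|\le\varepsilon$. By (5), $|p'-\theta|\le1+2\varepsilon$.

*Case 3: $y=y_2>z$.* By Lemma 1, it suffices to examine a best response $Q$ for $t'=(x,H)$. Let $o=(x,0)$. Every option has a mean of height at most zero. Therefore $L(\cdot,t')\ge L(\cdot,o)+H^2$ on the menu, with equality at height zero. Comparing $Q$ with the risky option at $o$ and with the sure action at the origin gives
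$$L(Q,o)\le\min\{v,x^2\}.\tag{6}$$
By (1), $\sqrt{L(Q,\theta)}\le\min\{\sqrt v,|x|\}+|z|$. By (5), either $|z|<\varepsilon$, or else $|x|<\varepsilon$ and $|z|<1+\varepsilon$. In both cases the bound is at most $\sqrt v+2\varepsilon$. ∎

**Proof of Theorem 1(ii).** Offer $\mathcal Q_1$ and let the agent choose $w$ freely. Lemma 5 gives $V^*\le(1+\eta/6)^2$, while Lemma 4 gives $V_{\rm det}\ge(2-\eta)^2$. Take $\eta$ small. ∎

**Proof of Theorem 1(iii).** Let $m=n-2$, and define $h>0$ by $mh^2/12=1+\varepsilon$. Draw $U$ uniformly from $[0,h]^m$, and put $W=(U+h\mathbb Z^m)\cap[-3-h,3+h]^m$. Offer the set
$$D=\{(x,w,z):(x,z)\in P,\ w\in[-3,3]^m\}\ \cup\ \{(x,w,z):(x,z)\in\Pi,\ w\in W\}.$$

Fix a state $(x,w,z)$ and let $\xi=\operatorname{dist}(w,W)^2$. The parties agree on $w$. Conditional on $U$, choosing from $D$ is therefore equivalent, for both of them, to choosing from $\mathcal Q_\xi$.

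The variable $\xi$ is a sum of $m$ independent squares of uniform variables on $[-h/2,h/2]$. Hence
$$\mathbb E\xi=1+\varepsilon,\qquad \operatorname{Var}\xi=\frac{4(1+\varepsilon)^2}{5m}\le\frac1m,\qquad \Pr(\xi<1)\le\frac1{m\varepsilon^2}.$$
When $\xi\ge1$, Lemma 5 applies. When $\xi<1$, regret is at most $\ell^2+37$, because $P\subset\Pi$. Using Minkowski's inequality, we obtain uniformly over states
$$V_{\rm rand}\le\big(\sqrt{1+\varepsilon}+2\varepsilon\big)^2+\frac{\ell^2+37}{m\varepsilon^2}.$$
Take $\eta$ small, then take $m$ large, and compare with Lemma 4. ∎

## Appendix D. One Decision and an Upward Bias

**Proof of Theorem 3.**

*Upper bound on $V_{\rm det}$.* Fix $r>\Lambda/2$ and $\Lambda'\in(\Lambda,2r)$. Start with $a_0=r$, and write $q_j=a_j+r$.

While $q_j<1$, the interval $[q_j-\Lambda',q_j]$ lies in $[0,1]$ and is too long to be a conflict interval. It therefore contains a state $\theta_{j+1}$ with
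$$2y(\theta_{j+1})<\theta_{j+1}+q_j.$$
Set $a_{j+1}=\theta_{j+1}+r$. Each step raises $a_j$ by at least $2r-\Lambda'$, so the process stops at some $J$ with $q_J\ge1$. For $j<J$,
$$y(\theta_{j+1})<\frac{a_j+a_{j+1}}2\le q_j.\tag{7}$$

Offer $\{a_0,\dots,a_J\}$, and suppose that state $\theta$ chooses $a_j$.

- If $j\ge1$, then $y(\theta)\ge(a_{j-1}+a_j)/2>y(\theta_j)$ by (7), so $\theta>\theta_j=a_j-r$. If $j=0$, then $\theta\ge0=a_0-r$.
- If $j<J$, then $\theta\le y(\theta)\le(a_j+a_{j+1})/2\le a_j+r$ by (7). If $j=J$, then $\theta\le1\le a_J+r$.

Thus $|a_j-\theta|\le r$, which proves $V_{\rm det}\le\Lambda^2/4$.

*Reduction to a linear environment.* Let $[p,q]$ be a conflict interval with $p<q$. For $\theta\in[p,q]$, the point $(\theta+q)/2$ lies between $\theta$ and $y(\theta)$. By Lemma 1, replacing $y(\theta)$ by this point weakly lowers regret under any compact menu.

This comparison covers delegation sets. It also covers an incentive-compatible mechanism with finite worst-case regret: take the closure of its mean–variance pairs as the menu, in which each assigned lottery remains a best response.

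The change of variables $a\mapsto(q-a)/(q-p)$ turns the new environment into the one with $\theta\in[0,1]$ and $t=\theta/2$. So $V^*$ and $V_{\rm det}$ are at least $(q-p)^2$ times their values in that environment. Lemma 2 gives $v_{1/2}=1/9$, and hence $V^*\ge\Lambda^2/9$.

*Lower bound on $V_{\rm det}$.* In the linear environment, suppose that $D$ has error below $1/2$ in every state. State $1$ has ideal action $1/2$ and chooses some $u>1/2$, so $D$ misses $[1/2,u)$. State $0$ chooses a point of $(-1/2,1/2)$. Thus $l=\max\big(D\cap(-\infty,1/2]\big)$ exceeds $-1/2$, and $D$ misses $(l,u)$.

State $1$ weakly prefers $u$ to $l$, so $0<l+u\le1$. States just below $l+u$ choose $l$. Their error tends to $u>1/2$, a contradiction. Hence $V_{\rm det}\ge\Lambda^2/4$.

*Equality.* For $y(\theta)=(1+\theta)/2$ we have $\Lambda=1$. We use a default-and-gap rule of the kind introduced by He et al. (2026). Offer $\{1/3,\ 2c-1/3\}$, where $c\in[1/2,1]$ has density $2/(3c-1)$. The total mass is $\frac23\ln4<1$. With the remaining probability, offer $\{1/3\}$.

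The agent takes the higher action exactly when $c<y(\theta)$, which changes regret by $\frac43(3c-1)(c-\theta)$. Expected regret is therefore
$$\Big(\frac13-\theta\Big)^2+\frac83\int_{1/2}^{(1+\theta)/2}(c-\theta)\,dc=\frac19$$
in every state. Together with $V^*\ge1/9$, this gives $V_{\rm rand}=V^*=1/9$. ∎

## Appendix E. Extensions

**Proof of Proposition 2.** The proof of Theorem 2 is unchanged when types carry weights. If $M$ guarantees weighted regret $V$, then $\bar\tau\le V$ because $\omega\ge1$. Multiplying the first inequality in (4) by $\sqrt\omega$ gives
$$\sqrt\omega\,|a(s)-\theta|\le(\sqrt\Omega+1)\sqrt V.$$

For sharpness, put $\kappa=\Omega^{-1/2}$ and $C=\sqrt\Omega+2$. Define $\varepsilon,\ell,H,B$, and $\mathcal Q_1$ by the formulas in Appendix C. The environment has three groups of types:

1. $\theta=(x,0,0)$, $t=(x,0,H)$, and $\omega=1$, for $x\in[-\ell,0]$;
2. $\theta=(0,0,-\kappa)$, $t=(0,0,H)$, and $\omega=\Omega$;
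3. $\theta=(x,w,\varepsilon x-\kappa)$, $t=(x,w,\zeta)$, and $\omega=\Omega$, for $(x,w,\zeta)$ in the closure of $B$.

Offer $\mathcal Q_1$ with a free choice of $w$. The argument for (6) shows that the first group has regret at most $1$ and that the second chooses the origin. Lemma 1 and the projection argument in Case 2 of Lemma 5 bound the third group's regret by $\Omega(\kappa+\varepsilon)^2$. Thus $V^*\le(1+\varepsilon\sqrt\Omega)^2$.

Suppose that a delegation set guarantees $\Omega(1+\kappa-\eta)^2$. The first two groups give properties (a) and (b) of Lemma 3, so the set meets $B$. Some type in the third group then obtains his ideal action, with error greater than $1+\kappa-\eta$. This is a contradiction. Hence $V_{\rm det}\ge\Omega(1+\kappa-\eta)^2$, and we let $\eta\to0$. ∎

**Proof of Proposition 3.** The mechanism has expected regret $\delta^2(2\delta+\delta^2)\le3\delta^3$.

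If $D$ misses $(-1,1)$, the middle type contributes at least $\delta^2$ to expected regret. Otherwise, by symmetry, we may assume that $D$ meets $[0,1)$. The type with ideal action $1$ then chooses an action of at most $2$, and he contributes at least $\delta^2(1-\delta^2)/2\ge3\delta^2/8$.

So every delegation set, and therefore every lottery over such sets, has expected regret at least $3\delta^2/8$. ∎
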